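# Cutting One Corner: A Short Proof of the Transport Bound for Classifier-Free Guided Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifier-free guidance amplifies the difference between a conditional and an unconditional velocity field. Petrović et al. (2026) showed that the mean square of this difference along the training paths is at most the excess transport cost of the training coupling. Their proof rests on the Benamou–Brenier inequality, which carries all of its difficulty. We give a half-page proof that uses nothing about the Wasserstein distance beyond its definition. We redraw the starting point of a training path and compute the cost saved by straightening the resulting corner. The savings telescope to the bound. The argument covers every coupling of finite cost and every conditioning space, and it needs no differential equation, smoothing or duality.

## 1 Introduction

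Flow matching (Lipman et al., 2023; Liu et al., 2023) learns a velocity field from straight segments that join noise to data. The endpoints are paired by a *coupling*, often chosen to have low transport cost (Pooladian et al., 2023; Tong et al., 2024). Conditional models are usually sampled with classifier-free guidance (Ho and Salimans, 2022), which extrapolates from the unconditional field through the conditional one. The squared distance between these fields is called the *prediction gap*.

The main theoretical result of Petrović et al. (2026, Proposition 4.1) connects the two notions: under a coupling $\pi$, the average prediction gap is at most $\operatorname{Cost}(\pi)-\mathcal W_2^2(p_0,p_1)$. Their proof makes two orthogonal decompositions and then cites Benamou and Brenier (2000) for the fact that the kinetic energy of the unconditional field is at least $\mathcal W_2^2(p_0,p_1)$.

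That citation does the real work. When the condition is the data point itself, the result to be proved *is* the cited inequality. Its familiar short justification follows the flow of the field, but a coupling need not generate a well-posed flow (Hertrich et al., 2025). The standard proofs for general fields pass through the continuity equation and then use mollification, the superposition principle, or Hamilton–Jacobi duality.

> Can the bound be read directly from the definition of $\mathcal W_2$, for every coupling?

It can, by comparing one path made of two segments with its chord. The contributions of this note are:

- We prove a one-step inequality for the flow-matching error by expanding a single square (Proposition 4.2).
- We integrate it to obtain the full prediction-gap bound, with no regularity assumption (Proposition 4.1).
- We check that the constant is optimal, and we shorten the proof of the accompanying ordering of coupling costs (Proposition 4.3).

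## 2 Background and preliminaries

**Optimal Transport.** Let $\Pi(\mu,\nu)$ be the set of couplings of two probability measures on $\mathbb R^d$. Put

$$
\operatorname{Cost}(\gamma)=\int\|x-z\|^2\,\gamma(\mathrm dz,\mathrm dx),
\qquad
\mathcal W_2^2(\mu,\nu)=\inf_{\gamma\in\Pi(\mu,\nu)}\operatorname{Cost}(\gamma).
$$

Every $\gamma\in\Pi(\mu,\nu)$ has conditional laws, that is, a probability kernel with $\gamma(\mathrm dz,\mathrm dx)=\gamma(\mathrm dz\mid x)\,\nu(\mathrm dx)$.

**Flow Matching.** Let $(X_0,X_1,C)\sim\pi$, where $X_0,X_1\in\mathbb R^d$ and the condition $C$ takes values in any measurable space. Write

$$
U=X_1-X_0,\qquad X_t=X_0+tU,\qquad p_t=\operatorname{Law}(X_t).
$$

Our only assumption is that $\operatorname{Cost}(\pi):=\mathbb E\|U\|^2$ is finite. This holds whenever $p_0$ and $p_1$ have finite second moments.

For any random variable $Y$, the conditional mean $\mathbb E[U\mid Y]$ is the best mean-square predictor of $U$ among functions of $Y$. The population minimizers of the unconditional and conditional training losses are therefore

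$$
u_t(X_t)=\mathbb E[U\mid X_t],\qquad u_t(X_t\mid C)=\mathbb E[U\mid X_t,C].
$$

We denote the optimal unconditional error by

$$
L(t)=\mathbb E\|U-u_t(X_t)\|^2 .
$$

**Classifier-free Guidance.** Guided sampling with weight $w$ uses the field $u_t(x)+w\,g(x,t,c)$, where

$$
g(x,t,c)=u_t(x\mid c)-u_t(x).
$$

The prediction gap is $\|g\|^2$.

## 3 Corner Cutting

**A broken path.** Fix times $0<t<t+h\le1$ and any coupling $\gamma\in\Pi(p_0,p_t)$ of finite cost.

1. Draw a training pair $(X_0,X_1)$.
2. Given this pair, draw a new starting point $Z\sim\gamma(\cdot\mid X_t)$.
3. Travel from $Z$ to $X_t$ in time $t$, with velocity $V=(X_t-Z)/t$. Then continue to $X_{t+h}$ with velocity $U$.

The point $Z$ carries no information about $U$ beyond that in $X_t$. The incoming velocity $V$ thus predicts the outgoing velocity $U$ no better than $u_t(X_t)$ does, and the corner at time $t$ has mean square size at least $L(t)$.

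**The saving.** The chord from $Z$ to $X_{t+h}$ is $tV+hU$. Expanding the squares gives

$$
\frac{\|tV+hU\|^2}{t+h}=t\|V\|^2+h\|U\|^2-\frac{th}{t+h}\,\|U-V\|^2. \tag{1}
$$

The left side is the energy of the chord. The first two terms on the right are the energy of the broken path, and the last is what cutting the corner saves.

**The running excess.** We record these savings in

$$
D(t)=t\operatorname{Cost}(\pi)-\frac{\mathcal W_2^2(p_0,p_t)}{t},\qquad 0<t\le 1. \tag{2}
$$

The pair $(X_0,X_t)$ couples $p_0$ and $p_t$ at cost $t^2\operatorname{Cost}(\pi)$, so $D\ge0$. The final value $D(1)$ is the excess cost of $\pi$.

## 4 Coupling Cost and Classifier-Free Guidance

### 4.1 Excess cost pays for the prediction gap

**Proposition 4.1 (Prediction-gap bound; Petrović et al., 2026).** *For every $\pi$ of finite cost,*

$$
\int_0^1\mathbb E\|g(X_t,t,C)\|^2\,\mathrm dt
\;\le\;\int_0^1L(t)\,\mathrm dt
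\;\le\;\operatorname{Cost}(\pi)-\mathcal W_2^2(p_0,p_1). \tag{3}
$$

The first inequality is Jensen's. We obtain the second by integrating the following estimate in $t$.

**Proposition 4.2 (Regression error raises the running excess).** *For $0<t<t+h\le1$,*

$$
D(t+h)-D(t)\;\ge\;\frac{th}{t+h}\,L(t). \tag{4}
$$

This estimate comes from taking expectations in (1). Appendix B.1 proves both propositions in full. Appendix A shows that the right side of (3) cannot be multiplied by any constant below one.

### 4.2 Ordering the couplings

Petrović et al. apply the bound to three couplings. Suppose that $p_0,p_1$ have finite second moments and that conditions are Euclidean vectors.

- The global transport coupling $\pi_{\rm GT}$ minimizes the cost over $\Pi(p_0,p_1)$.
- The independent coupling is $\pi_{\rm ind}=p_0\otimes p_1$.
- The class-conditional coupling $\pi_\beta$ minimizes $\mathbb E\big[\|X_1-X_0\|^2+\beta\|C-C_0\|^2\big]$. Here $(X_1,C)$ has the law of the labelled data, and $(X_0,C_0)$ has law $p_0\otimes\operatorname{Law}(C)$.

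**Proposition 4.3 (Cost ordering; Petrović et al., 2026, Proposition 4.2).** *For every $\beta\ge0$,*

$$
\operatorname{Cost}(\pi_{\rm GT})\le\operatorname{Cost}(\pi_\beta)\le\operatorname{Cost}(\pi_{\rm ind}),
$$

*and the first two costs agree when $\beta=0$.*

Appendix B.2 proves this with one competitor that serves for all $\beta$. The upper bounds in (3) inherit the same order.

## 5 Related Work

**Rectified Flow.** The closest short argument is that of Liu et al. (2023) and Liu (2022, Section 3). They integrate $\dot z=u_t(z)$, show that the solution has marginals $p_t$, and apply Jensen's inequality along its trajectories. This gives the second inequality in (3) for *rectifiable* couplings, whose ODE has a unique solution. Hertrich et al. (2025) exhibit couplings that are not rectifiable. Boïté et al. (2026), whom Petrović et al. cite in connection with the excess cost, prove rectifiability for minibatch optimal transport from a Gaussian to a finitely supported target. The proof given here never solves the ODE, so this issue does not arise.

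**Dynamic Optimal Transport.** For general fields, the Benamou–Brenier inequality is proved by mollifying the continuity equation, representing the smoothed solution by a flow, and passing to the limit (Ambrosio et al., 2008, Theorem 8.3.1). It also follows from the superposition principle (ibid., Theorem 8.2.1; see Peyré, 2025), whose proof adds a compactness argument on path space. A dual route uses Kantorovich duality and the Hopf–Lax formula (see Gigli and Han, 2015). In flow matching, Kornilov et al. (2024) relate the training loss to the dual transport problem for absolutely continuous marginals. For the present bound, identity (1) replaces each of these tools.

**Gluing and Shortening.** Our ingredients are classical. The draw of $Z$ is the usual gluing construction (Ambrosio et al., 2008, Section 5.3). Gluing and expanding a square also underlie the semiconcavity and superdifferentiability of $\mathcal W_2^2$ (ibid., Sections 7.3 and 10.2), and its directional derivatives along plans (Gigli, 2008, Chapter 4). Proposition 4.2 is a finite-step relative of those estimates. Lowering a transport cost by reconnecting paths and cutting corners is the Monge–Mather shortening idea (Villani, 2009, Chapter 8). What this note adds is the estimate (4) for the monotone quantity (2), and its use as a complete proof of (3).

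## 6 Conclusion

Regression error at time $t$ forces a corner in a path whose starting point has been redrawn. Cutting that corner saves transport cost, and the total saving cannot exceed the excess cost of the coupling. Turning this into a proof takes only conditional expectation, identity (1) and monotone convergence.

**Limitations and future work.** The argument uses the training paths themselves, so it does not reprove the Benamou–Brenier theorem for arbitrary solutions of the continuity equation. Like the original bound, it concerns population fields on the training interpolants, and it gives no control along guided trajectories. The Gaussian acceleration expansions in the appendix of Petrović et al. are independent of the bound and are not treated here.

# Appendices

## A Gaussian Example

Fix $0<\varepsilon\le2$. Take independent real variables $M\sim\mathcal N(0,1-\varepsilon/4)$ and $U\sim\mathcal N(0,\varepsilon)$, and set $X_t=M+(t-\tfrac12)U$ and $C=X_1$. Then $p_0=p_1=\mathcal N(0,1)$, so the excess cost is $\varepsilon$.

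For $t<1$ the pair $(X_t,C)$ determines $U$. Hence $g=U-u_t(X_t)$, and Gaussian conditioning gives

$$
\mathbb E\|g(X_t,t,C)\|^2
=\varepsilon-\frac{(t-\frac12)^2\varepsilon^2}{1-\frac\varepsilon4+(t-\frac12)^2\varepsilon}
\;\ge\;\varepsilon-\frac{\varepsilon^2}{2}.
$$

The ratio of the two ends of (3) therefore tends to $1$ as $\varepsilon\to0$.

## B Proofs and Derivations

### B.1 From one corner to the prediction gap

**Proof of Proposition 4.2.** Take any $\gamma\in\Pi(p_0,p_t)$ of finite cost. Given $(X_0,X_1)$, draw $Z\sim\gamma(\cdot\mid X_t)$, and set $V=(X_t-Z)/t$. Then $(Z,X_t)\sim\gamma$.

By construction, $Z$ and $U$ are conditionally independent given $X_t$, so $\mathbb E[U\mid X_t,Z]=u_t(X_t)$. Since $V$ is a function of $(X_t,Z)$ and the conditional mean is the best predictor,

$$
\mathbb E\|U-V\|^2\ge L(t).
$$

The pair $(Z,X_{t+h})$ couples $p_0$ and $p_{t+h}$, and $X_{t+h}-Z=tV+hU$. By (1),

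$$
\begin{aligned}
\frac{\mathcal W_2^2(p_0,p_{t+h})}{t+h}
&\le t\,\mathbb E\|V\|^2+h\,\mathbb E\|U\|^2-\frac{th}{t+h}\,\mathbb E\|U-V\|^2\\
&\le\frac{\operatorname{Cost}(\gamma)}{t}+h\operatorname{Cost}(\pi)-\frac{th}{t+h}\,L(t).
\end{aligned}
$$

Taking the infimum over $\gamma$ and rearranging gives

$$
\boxed{D(t+h)-D(t)\ge\frac{th}{t+h}\,L(t).}\qquad\blacksquare
$$

**Proof of Proposition 4.1.** Since $g(X_t,t,C)=\mathbb E[\,U-u_t(X_t)\mid X_t,C\,]$, Jensen's inequality gives $\mathbb E\|g(X_t,t,C)\|^2\le L(t)$.

By (4), the nonnegative function $D$ is nondecreasing, so $0\le D\le D(1)$. For $0<h<1$, divide (4) by $h$ and integrate:

$$
\int_0^{1-h}\frac{t}{t+h}\,L(t)\,\mathrm dt
\;\le\;\frac1h\int_{1-h}^1D(t)\,\mathrm dt-\frac1h\int_0^hD(t)\,\mathrm dt
\;\le\;D(1).
$$

As $h\downarrow0$, monotone convergence yields

$$
\boxed{\int_0^1L(t)\,\mathrm dt\le D(1)=\operatorname{Cost}(\pi)-\mathcal W_2^2(p_0,p_1).}\qquad\blacksquare
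$$

### B.2 Proof of Proposition 4.3: Ordering the costs

The $(X_0,X_1)$ marginal of $\pi_\beta$ lies in $\Pi(p_0,p_1)$, which gives the first inequality.

For the second, draw $X_0\sim p_0$ independently of $(X_1,C)$ and set $C_0=C$. This is admissible for the problem defining $\pi_\beta$. Its label penalty is zero, so its objective equals $\operatorname{Cost}(\pi_{\rm ind})$. Therefore

$$
\operatorname{Cost}(\pi_\beta)\le\mathbb E_{\pi_\beta}\big[\|X_1-X_0\|^2+\beta\|C-C_0\|^2\big]\le\operatorname{Cost}(\pi_{\rm ind}).
$$

For $\beta=0$, draw $(X_0,X_1)\sim\pi_{\rm GT}$, draw $C$ from its conditional law given $X_1$ under the data distribution, and draw $C_0\sim\operatorname{Law}(C)$ independently. This is admissible and has objective $\operatorname{Cost}(\pi_{\rm GT})$, so the first inequality is an equality. $\blacksquare$

## C Additional Background

**Measurability in time.** The statement of (3) presupposes that its integrands are measurable. This is automatic. Bounded continuous functions are dense in $L^2(p_t)$, so $L(t)=\inf_\phi\mathbb E\|U-\phi(X_t)\|^2$ over such $\phi$. Each expectation is continuous in $t$ by dominated convergence, so $L$ is upper semicontinuous.

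The same argument applies to $L_c(t)=\mathbb E\|U-u_t(X_t\mid C)\|^2$, using finite sums $\sum_i\phi_i(x)\mathbf 1_{B_i}(c)$ with $\phi_i$ bounded and continuous and $B_i$ measurable. By orthogonality, $\mathbb E\|g(X_t,t,C)\|^2=L(t)-L_c(t)$, which is therefore Borel.
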